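\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\hs}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}[2]{D(#1\|#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Sharp and tensor-stable superadditivity]{A sharp and tensor-stable superadditivity bound for quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Capel, Lucia and P\'erez-Garc\'ia proved that finite dimensional bipartite states satisfy $\alpha\,\ent{\rho_{AB}}{\sigma_{AB}}\ge\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}$ with $\alpha=1+2h$, where $h=\norm{(\sigma_A\otimes\sigma_B)^{-1/2}\sigma_{AB}(\sigma_A\otimes\sigma_B)^{-1/2}-\id}_\infty$. We show that the best constant depending only on $h$ is $1+\min\{h,1\}$. This follows from a finer constant, determined by $h$ and the maximal correlation, which is smaller than the trivial value $2$ for every $\sigma_{AB}$ of full rank. The same constant holds for all tensor powers of $\sigma_{AB}$, with arbitrary entangled $\rho$. More generally, if the reference state of any number of parties is prepared by local channels from independent bipartite sources, superadditivity over all parties holds with the largest of our constants for the individual sources.
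\end{abstract}

\maketitle

\section{Introduction and notation}

For states $\rho,\sigma$ on a finite dimensional Hilbert space, let $\ent\rho\sigma=\tr[\rho(\log\rho-\log\sigma)]$ be their \emph{quantum relative entropy}, with the value $+\infty$ unless the support of $\sigma$ contains that of $\rho$. When $\sigma_{AB}$ is a product state, the relative entropy is \emph{superadditive}: the inequality
\begin{equation}\label{eq:super}
\alpha\,\ent{\rho_{AB}}{\sigma_{AB}}\ge\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\qquad\text{for all }\rho_{AB}
\end{equation}
holds with $\alpha=1$. For an arbitrary $\sigma_{AB}$, monotonicity under partial traces gives $\alpha=2$. The problem is to place $\alpha$ between these two values according to the correlations of $\sigma_{AB}$.

Write $\bar\sigma=\sigma_A\otimes\sigma_B$ and
\[
h(\sigma_{AB})=\norm{H(\sigma_{AB})}_\infty,\qquad H(\sigma_{AB})=\bar\sigma^{-1/2}\,\sigma_{AB}\,\bar\sigma^{-1/2}-\id_{AB}.
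\]
Capel, Lucia and P\'erez-Garc\'ia \cite{CLP} proved \eqref{eq:super} with $\alpha=1+2h$. Their theorem is the quantum counterpart of estimates that Cesi \cite{Cesi} and Dai Pra, Paganoni and Posta \cite{DPP} used to prove entropy decay in spin systems. Its later developments are surveyed in \cite{LC}.

The constant $1+2h$ is below $2$ only for $h<1/2$. The same is true of $(1-h)^{-1}$, which the proof in \cite{CLP} gives if its third step is finished with the arithmetic-geometric mean inequality. Moreover, $h(\sigma_{AB}^{\otimes n})$ grows exponentially in $n$ unless $\sigma_{AB}$ is a product. These bounds therefore say nothing about a large number of independent pairs, however weakly correlated each pair is.

In this work we find the optimal dependence on $h$ and remove both limitations. We use a second measure of correlation,
\[
\mu(\sigma_{AB})=\max\Big\{\big|\tr[(\sigma_{AB}-\bar\sigma)\,f\otimes g]\big|\ :\ \norm{\sigma_A^{1/4}f\sigma_A^{1/4}}_2\le1,\ \norm{\sigma_B^{1/4}g\,\sigma_B^{1/4}}_2\le1\Big\}.
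\]
This is a version of Beigi's quantum \emph{maximal correlation} \cite{BeigiMC} with symmetric weights, see \cite{CaoLu,GT}. It satisfies $\mu\le\min\{h,1\}$. We define $\eps(\sigma_{AB})$ to be $0$ for product states, and otherwise to be the unique solution in $(0,1]$ of
\begin{equation}\label{eq:eps}
\eps=\mu\,\Big(\frac h\mu\Big)^{\frac{1-\eps}{1+\eps}} .
\end{equation}

\begin{theorem}\label{thm:bip}
All bipartite states $\rho_{AB},\sigma_{AB}$ satisfy
\[
\big(1+\eps(\sigma_{AB})\big)\,\ent{\rho_{AB}}{\sigma_{AB}}\ge\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}.
\]
Moreover, with $\log_+h=\max\{\log h,0\}$,
\begin{equation}\label{eq:explicit}
\eps\le\min\Big\{h,\ 1-\frac{1-\mu}{2+\log_+h}\Big\}.
\end{equation}
In particular, \eqref{eq:super} holds with $\alpha=1+\norm{H(\sigma_{AB})}_\infty$. If $\sigma_{AB}$ has full rank, then $\mu<1$ and hence $1+\eps<2$.
\end{theorem}

This is optimal in two senses (Proposition \ref{prop:opt}). For each value of $h$ there is a state for which $1+\min\{h,1\}$ cannot be lowered. For fixed $\mu\in(0,1)$ and $h\to\infty$, the gain $1-\eps$ over the trivial constant is asymptotically equal to the best gain valid for all states with those parameters.

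Our main result says that the constant does not deteriorate when states are combined. Consider $m\ge2$ parties and bipartite states $\tau^1,\dots,\tau^n$, called \emph{sources}. Each source sends its two halves to two different parties, and several sources may join the same two parties. Party $k$ applies a quantum channel $T_k$ jointly to all the systems it receives. We call the resulting $m$-partite state
\begin{equation}\label{eq:network}
\sigma=(T_1\otimes\dots\otimes T_m)(\tau^1\otimes\dots\otimes\tau^n)
\end{equation}
a \emph{network state}, and we denote by $\sigma_k$ its marginal on party $k$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a network state with bipartite sources $\tau^1,\dots,\tau^n$. Then every $m$-partite state $\rho$ satisfies
\[
\Big(1+\max_{1\le e\le n}\eps(\tau^e)\Big)\,\ent\rho\sigma\ \ge\ \sum_{k=1}^m\ent{\rho_k}{\sigma_k}.
\]
In particular, for every bipartite state $\sigma_{AB}$, every $n$ and every state $\rho_{A^nB^n}$,
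\[
\big(1+\eps(\sigma_{AB})\big)\,\ent{\rho_{A^nB^n}}{\sigma_{AB}^{\otimes n}}\ge\ent{\rho_{A^n}}{\sigma_A^{\otimes n}}+\ent{\rho_{B^n}}{\sigma_B^{\otimes n}}.
\]
\end{theorem}

The constant is independent of the number of parties, the number of sources and the way they are connected. As an example, let $\sigma_{AB}=w\Phi+(1-w)\id/4$, with $\Phi$ a maximally entangled state of two qubits. Here $h=3w$ and $\mu=w$. The bound of \cite{CLP} is informative for one copy when $w<1/6$. Theorem \ref{thm:main} gives, for each $0\le w<1$, one constant below $2$ that serves for all tensor powers.

For classical distributions, inequalities such as \eqref{eq:super} are equivalent to hypercontractivity and pass to products automatically; this circle of ideas goes back to \cite{AG}. In the quantum case, \eqref{eq:super} is a Brascamp--Lieb inequality in the sense of Berta, Sutter and Walter \cite{BSW}, who point out that such inequalities do not tensorize in general; see also \cite{Cao}. Quasi-factorization inequalities for conditional expectations, including versions stable under the addition of an ancilla, are proved in \cite{BCR,GR,LaR}. However, a conditional expectation onto the operators of $A$ that preserves a full-rank $\sigma_{AB}$ exists only when $\sigma_{AB}$ is a product.

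Our proof goes through hypercontractivity, and the following works are closest to it. Delgosha and Beigi \cite{DB} introduced hypercontractivity ribbons of bipartite quantum states, proved their monotonicity under local operations, and used completely bounded norms to deal with tensor products. Gao and Wang \cite{GW} derive entropy contraction and factorization from hypercontractivity, which they obtain for a channel from a hyperboundedness estimate and a centered $L_2$ contraction. The parameters $h$ and $\mu$ play these two roles here. Tensorization for depolarizing semigroups is studied in \cite{DGOYZ}. Finally, adding one factor at a time by uniform convexity is the method of Carlen and Lieb \cite{CL}, and we use the convexity inequality of Ricard and Xu \cite{RX}. What we add is an estimate of the correlated part of a source in the presence of an arbitrary positive operator on the other systems (Step \ref{step:2}), which lets this induction run with no loss. To our knowledge, the optimal dependence on $h$ and the constants of Theorems \ref{thm:bip} and \ref{thm:main} are new.

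\subsection{Notation}

All Hilbert spaces are finite dimensional and logarithms are natural. We write $\BB_A$ for the operators on $\hs_A$, and $\norm x_p=(\tr|x|^p)^{1/p}$ for the Schatten norms. The exponent $p'$ is given by $1/p+1/p'=1$. A \emph{channel} is a completely positive trace preserving map $T$, and $T^*$ is its Hilbert--Schmidt adjoint. We omit identity operators and reorder tensor factors when the meaning is clear.

For an $m$-partite state $\sigma$ we set $\bar\sigma=\sigma_1\otimes\dots\otimes\sigma_m$. We always replace each local space by the support of the corresponding marginal of $\sigma$, so that $\bar\sigma$ is invertible, and we do the same for each source. Nothing is lost: $\ent\rho\sigma$ is infinite unless $\rho$ is supported on the support of $\bar\sigma$, and a channel $T$ maps operators supported on $\operatorname{supp}\omega$ to operators supported on $\operatorname{supp}T(\omega)$. The state $\sigma$ itself may be singular.

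For $p>1$ and an operator $W\ge0$ on an $m$-partite space, define
\[
N_p(W)=\max\big\{\tr[W\,x_1\otimes\dots\otimes x_m]\ :\ x_k\ge0,\ \norm{x_k}_p\le1\big\}.
\]
We will apply this to
\[
W_p(\sigma)=\bar\sigma^{-1/(2p)}\,\sigma\,\bar\sigma^{-1/(2p)} .
\]
The choice $x_k=\sigma_k^{1/p}$ shows that $N_p(W_p(\sigma))\ge1$. The reverse inequality is the hypercontractivity property we need. The next standard observation allows test operators that are not positive.

\begin{lemma}\label{lem:CS}
If $W\ge0$ acts on $\hs_R\otimes\hs_S$, then $|\tr[W\,x\otimes y]|\le N_p(W)\norm x_p\norm y_p$ for all $x\in\BB_R$ and $y\in\BB_S$.
\end{lemma}

\begin{proof}
By the polar decomposition, $x\otimes y=\xi\eta^*$ with $\xi\xi^*=|x^*|\otimes|y^*|$ and $\eta\eta^*=|x|\otimes|y|$. The Cauchy--Schwarz inequality gives $|\tr[\eta^*W\xi]|^2\le\tr[W\xi\xi^*]\tr[W\eta\eta^*]$, and each factor on the right is at most $N_p(W)\norm x_p\norm y_p$.
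\end{proof}

\subsection{Relative entropy}

We use the following known facts. The first two can be found in \cite{OP}. The third is the data processing inequality for the sandwiched R\'enyi divergence \cite{BeigiDPI,FL}.

\begin{prop}\label{prop:RE}\leavevmode
\begin{enumerate}
\item \textbf{Non-negativity.} $\ent\rho\sigma\ge0$ for all states. Hence $\tr[\rho(\log\rho-\log M)]\ge-\log\tr M$ for every state $\rho$ and every $M>0$.
\item \textbf{Joint convexity.} The map $(\rho,\sigma)\mapsto\ent\rho\sigma$ is convex.
\item \textbf{R\'enyi monotonicity.} Let $T$ be a channel, and let $\omega$ and $T(\omega)$ be states of full rank. For $1<p<\infty$ and $X\ge0$,
\begin{equation}\label{eq:DPI}
\norm{T(\omega)^{-1/(2p')}\,T(X)\,T(\omega)^{-1/(2p')}}_p\le\norm{\omega^{-1/(2p')}X\omega^{-1/(2p')}}_p .
\end{equation}
\end{enumerate}
\end{prop}

\subsection{Measures of correlation}

We now check the properties of $\mu$ and $\eps$ stated above. Since product operators span $\BB_{AB}$, the number $\mu$ vanishes exactly on product states.

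\begin{prop}\label{prop:mu}
Let $\sigma=\sigma_{AB}$ be a bipartite state.
\begin{enumerate}
\item $\mu\le\min\{h,1\}$.
\item If $\sigma\ge\delta\bar\sigma$ with $0<\delta<1$, then $\mu\le1-\delta$. In particular, $\mu<1$ if $\sigma$ has full rank.
\item The number $\eps$ is well defined and satisfies \eqref{eq:explicit}. If $\sigma$ is not a product, then
\begin{equation}\label{eq:cp}
h^{\frac2p-1}\mu^{2-\frac2p}\le p-1\qquad\text{for }1+\eps\le p\le2 .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $f,g$ be as in the definition of $\mu$. By H\"older's inequality,
\begin{align*}
|\tr[(\sigma-\bar\sigma)f\otimes g]|&=|\tr[H(\sigma)\,\bar\sigma^{1/2}(f\otimes g)\bar\sigma^{1/2}]|\\
&\le h\,\norm{\bar\sigma^{1/4}}_4^2\,\norm{\bar\sigma^{1/4}(f\otimes g)\bar\sigma^{1/4}}_2\le h .
\end{align*}
For the other bound, let $\top$ be the transposition in an eigenbasis of $\sigma_A$, and put $T(X)=\tr_A[\sigma_A^{-1/2}\sigma\,\sigma_A^{-1/2}X^\top]$. This is the channel from $A$ to $B$ with Choi matrix $\sigma_A^{-1/2}\sigma\,\sigma_A^{-1/2}$, and $T(\sigma_A)=\sigma_B$. For $x,y\ge0$, inequality \eqref{eq:DPI} gives
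\[
\tr[W_2(\sigma)\,x\otimes y]=\tr\big[y\,\sigma_B^{-1/4}\,T(\sigma_A^{1/4}x^\top\sigma_A^{1/4})\,\sigma_B^{-1/4}\big]\le\norm x_2\norm y_2 ,
\]
so $N_2(W_2(\sigma))\le1$. Now $\tr[(\sigma-\bar\sigma)f\otimes g]=\tr[W_2(\sigma)\,x\otimes y]$ with
\[
x=\sigma_A^{1/4}f\sigma_A^{1/4}-\tr[\sigma_Af]\,\sigma_A^{1/2},\qquad y=\sigma_B^{1/4}g\,\sigma_B^{1/4}.
\]
Here $x$ is the component of $\sigma_A^{1/4}f\sigma_A^{1/4}$ orthogonal to the unit vector $\sigma_A^{1/2}$, so $\norm x_2\le1$. Lemma \ref{lem:CS} yields $\mu\le1$.

(2) The state $\gamma=(\sigma-\delta\bar\sigma)/(1-\delta)$ has the same marginals as $\sigma$, and $\sigma-\bar\sigma=(1-\delta)(\gamma-\bar\sigma)$. Hence $\mu(\sigma)=(1-\delta)\mu(\gamma)\le1-\delta$.

(3) For a product state \eqref{eq:explicit} is trivial, so let $\mu>0$. The function
\[
c(p)=h^{\frac2p-1}\mu^{2-\frac2p}=\mu\,(h/\mu)^{\frac2p-1}
\]
is continuous and non-increasing on $[1,2]$, with $c(1)=h>0$ and $c(2)=\mu\le1$. Equation \eqref{eq:eps} reads $c(1+\eps)=\eps$. It therefore has a unique solution in $(0,1]$, this solution is at most $h$, and \eqref{eq:cp} holds.

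Finally, put $s=(1-\eps)/(1+\eps)$, so that $0\le s\le1-\eps$. By \eqref{eq:eps} and concavity of $u\mapsto u^{1-s}$,
\[
\eps\,(1-s\log_+h)\le\eps\,h^{-s}=\mu^{1-s}\le1-(1-s)(1-\mu).
\]
It follows that $1-\mu\le s+(1-\eps)+s\log_+h\le(1-\eps)(2+\log_+h)$.
\end{proof}

\section{Proof of main result}

The proof of Theorem \ref{thm:main} has four steps. The first reduces it to the inequality $N_p(W_p(\sigma))\le1$. The second and third show that this inequality survives the addition of a source, and the fourth that it survives local channels.

For the first step we need Lieb's triple matrix inequality \cite{Lieb}, in the form given to it by Sutter, Berta and Tomamichel \cite[Lemma 3.4]{SBT}.

\begin{theorem}\label{thm:Lieb}
For positive definite operators $a,b,c$,
\[
\tr\exp(\log a-\log b+\log c)\le\int_{\mathbb R}\beta_0(t)\,\tr\big[a\,b^{-\frac{1+it}2}\,c\,b^{-\frac{1-it}2}\big]\,dt,
\]
where $\beta_0(t)=\frac\pi2(\cosh(\pi t)+1)^{-1}$ is a probability density.
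\end{theorem}

We apply it as in the first two steps of \cite{CLP}, except that the marginal terms carry the weight $1/p$, as in the Brascamp--Lieb duality of \cite{BSW}.

\begin{step}\label{step:1}
For $m$-partite states $\rho,\sigma$ and $p>1$,
\[
\ent\rho\sigma\ge\frac1p\sum_{k=1}^m\ent{\rho_k}{\sigma_k}-\log N_p(W_p(\sigma)).
\]
\end{step}

\begin{proof}
Suppose first that $\rho$ and $\sigma$ have full rank, and let
\[
M=\exp\big(\log\sigma-\log\bar\sigma^{1/p}+\log\bar\rho^{\,1/p}\big).
\]
By Proposition \ref{prop:RE},
\[
\ent\rho\sigma-\frac1p\sum_k\ent{\rho_k}{\sigma_k}=\tr[\rho(\log\rho-\log M)]\ge-\log\tr M .
\]
Theorem \ref{thm:Lieb} gives
\[
\tr M\le\int_{\mathbb R}\beta_0(t)\,\tr\Big[W_p(\sigma)\bigotimes_{k=1}^m\sigma_k^{-\frac{it}{2p}}\rho_k^{1/p}\sigma_k^{\frac{it}{2p}}\Big]\,dt .
\]
The $k$-th factor of the tensor product is unitarily equivalent to $\rho_k^{1/p}$, so it is positive and has $p$-norm one. Therefore $\tr M\le N_p(W_p(\sigma))$.

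In general, apply this to $\rho^\delta=(1-\delta)\rho+\delta\bar\sigma$ and $\sigma^\delta=(1-\delta)\sigma+\delta\bar\sigma$. Joint convexity gives $\ent{\rho^\delta}{\sigma^\delta}\le\ent\rho\sigma$. The marginals of $\sigma^\delta$ are the full-rank states $\sigma_k$, so the right-hand side of the inequality is continuous as $\delta\to0$.
\end{proof}

We turn to the effect of adding one source $\tau=\tau_{AB}$. For $z\in\mathbb C$ put
\[
K(z)=\bar\tau^{-z/2}(\tau-\bar\tau)\,\bar\tau^{-z/2},
\]
so that
\begin{equation}\label{eq:split}
W_p(\tau)=\tau_A^{1/p'}\otimes\tau_B^{1/p'}+K(1/p).
\end{equation}
The two parties that receive $A$ and $B$ already hold systems $R$ and $S$, and their test operators need not factorize. We must therefore bound $K(1/p)$ jointly with an operator on $RS$. The parameter $h$ controls $K(1)$ and the parameter $\mu$ controls $K(1/2)$. We interpolate between the two while keeping the exponent on $R$ and $S$ equal to $p$. The analytic families below are modelled on Pisier's vector-valued Schatten classes \cite{Pisier} and their use in \cite{DJKR}, but the proof needs only Hadamard's three-lines theorem.

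\begin{step}\label{step:2}
Let $1<p\le2$, let $\tau_{AB}$ be a non-product state with parameters $h$ and $\mu$, and let $W\ge0$ act on $\hs_R\otimes\hs_S$. For all Hermitian $x\in\BB_{RA}$ and $y\in\BB_{SB}$,
\[
\big|\tr[(W\otimes K(1/p))\,(x\otimes y)]\big|\le h^{\frac2p-1}\mu^{2-\frac2p}\,N_p(W)\,\norm x_p\norm y_p .
\]
\end{step}

\begin{proof}
By continuity and homogeneity we may take $x$ and $y$ invertible and of $p$-norm one. Then
\[
x=u\,\omega^{1/p},\qquad y=v\,\nu^{1/p},
\]
where $\omega=|x|^p$ and $\nu=|y|^p$ are full-rank states on $RA$ and $SB$, and the unitaries $u=\operatorname{sign}x$ and $v=\operatorname{sign}y$ commute with $\omega$ and $\nu$, respectively. Using the marginals $\omega_R$ and $\nu_S$, define
\begin{align*}
a(z)&=\omega_R^{\frac12(\frac1p-z)},& x(z)&=a(z)\,u\,\omega^z\,a(z),\\
b(z)&=\nu_S^{\frac12(\frac1p-z)},& y(z)&=b(z)\,v\,\nu^z\,b(z),
\end{align*}
and
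\[
F(z)=\tr[(W\otimes K(z))\,(x(z)\otimes y(z))].
\]
The function $F$ is entire and bounded on the strip $1/2\le\operatorname{Re}z\le1$. The quantity to be estimated is $F(1/p)$.

\emph{The line $\operatorname{Re}z=1$.} Here $K(z)$ is $H(\tau)$ multiplied on both sides by unitaries, so $\norm{K(z)}_\infty=h$. We have $x(z)\otimes y(z)=\xi\eta^*$ with
\[
\xi=\big(a(z)\,\omega^{z/2}u\big)\otimes\big(b(z)\,\nu^{z/2}v\big),\qquad
\eta=\big(a(\bar z)\,\omega^{\bar z/2}\big)\otimes\big(b(\bar z)\,\nu^{\bar z/2}\big).
\]
Since $a(z)$ acts on $R$ alone, $\tr_A[a(z)\,\omega\,a(z)^*]=a(z)\,\omega_R\,a(z)^*=\omega_R^{1/p}$. The same computation applies to $\bar z$ and to $b,\nu$. Thus
\[
\tr_{AB}[\xi\xi^*]=\tr_{AB}[\eta\eta^*]=\omega_R^{1/p}\otimes\nu_S^{1/p}.
\]
As $W$ and $K(z)$ act on different systems, H\"older's inequality gives
\begin{align*}
|F(z)|&=\big|\tr[\eta^*W^{1/2}K(z)W^{1/2}\xi]\big|\le h\,\norm{W^{1/2}\eta}_2\,\norm{W^{1/2}\xi}_2\\
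&=h\,\tr[W\,\omega_R^{1/p}\otimes\nu_S^{1/p}]\le h\,N_p(W).
\end{align*}

\emph{The line $\operatorname{Re}z=1/2$.} Consider the bilinear forms
\begin{align*}
Q_1(r,s)&=\tr\big[W\,\big(a(z)\,r\,a(z)\big)\otimes\big(b(z)\,s\,b(z)\big)\big]&&\text{on }\BB_R\times\BB_S,\\
Q_2(f,g)&=\tr[K(z)\,f\otimes g]&&\text{on }\BB_A\times\BB_B,
\end{align*}
where all four spaces carry the Hilbert--Schmidt norm. Define $q\in(4,\infty]$ by $2/q=1/p-1/2$. Then $|a(z)|=\omega_R^{1/q}$, so $\norm{a(z)}_q=1$, and H\"older's inequality gives $\norm{a(z)\,r\,a(z)}_p\le\norm r_2$. The same holds for $b(z)$. By Lemma \ref{lem:CS}, the norm of $Q_1$ is at most $N_p(W)$. Next,
\[
Q_2(f,g)=\tr\big[(\tau-\bar\tau)\,\big(\tau_A^{-z/2}f\tau_A^{-z/2}\big)\otimes\big(\tau_B^{-z/2}g\,\tau_B^{-z/2}\big)\big].
\]
The operators $\tau_A^{1/4-z/2}$ and $\tau_B^{1/4-z/2}$ are unitary, so the norm of $Q_2$ is $\mu$ by definition.

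The norm of a bilinear form on Hilbert spaces is the operator norm of its matrix in orthonormal bases, and is therefore multiplicative under tensor products. So the form $Q_1\otimes Q_2$ on $\BB_{RA}\times\BB_{SB}$ has norm at most $\mu N_p(W)$. Since
\[
F(z)=(Q_1\otimes Q_2)(u\,\omega^z,\ v\,\nu^z),\qquad\norm{u\,\omega^z}_2=\norm{v\,\nu^z}_2=1,
\]
we obtain $|F(z)|\le\mu\,N_p(W)$.

The claim follows from the three-lines theorem, because $\frac1p=(\frac2p-1)\cdot1+(2-\frac2p)\cdot\frac12$.
\end{proof}

The term just estimated will be absorbed by uniform convexity. Ball, Carlen and Lieb \cite{BCL} proved that, for $1\le p\le2$ and all matrices $X,Y$,
\begin{equation}\label{eq:BCL}
\norm{X+Y}_p^2+\norm{X-Y}_p^2\ge2\norm X_p^2+2(p-1)\norm Y_p^2 .
\end{equation}
The following consequence is a special case of the martingale convexity inequality of Ricard and Xu \cite{RX}. We include their argument, which is short in our setting.

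\begin{lemma}\label{lem:RX}
Let $1<p\le2$, let $\tau_A$ be a state, and let $x\in\BB_{RA}$ be positive semidefinite. Put
\begin{equation}\label{eq:decomp}
x_0=\tr_A\big[\tau_A^{1/(2p')}\,x\,\tau_A^{1/(2p')}\big]\ge0,\qquad\tilde x=x-x_0\otimes\tau_A^{1/p}.
\end{equation}
Then $\norm{x_0}_p^2+(p-1)\norm{\tilde x}_p^2\le\norm x_p^2$.
\end{lemma}

\begin{proof}
Let $X=x_0\otimes\tau_A^{1/p}$. Then $\norm X_p=\norm{x_0}_p$ and
\[
\tr[X^{p-1}\tilde x]=\tr[(x_0^{p-1}\otimes\tau_A^{1/p'})\,x]-\tr[x_0^p]=0 .
\]
Hence $\norm X_p^p=\tr[X^{p-1}(X+t\tilde x)]\le\norm X_p^{p-1}\norm{X+t\tilde x}_p$, and so $\norm{X+t\tilde x}_p\ge\norm X_p$ for all real $t$. By \eqref{eq:BCL}, the continuous function
\[
\phi(t)=\norm{X+t\tilde x}_p^2-(p-1)\,t^2\norm{\tilde x}_p^2
\]
is midpoint convex, hence convex. For $0<t\le1$ we get
\[
\phi(1)-\phi(0)\ge\frac{\phi(t)-\phi(0)}t\ge-(p-1)\,t\,\norm{\tilde x}_p^2 .
\]
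Letting $t\to0$ gives $\phi(1)\ge\phi(0)$, which is the assertion.
\end{proof}

\begin{step}\label{step:3}
Let $W\ge0$ be an $m$-partite operator, and let $\tau_{AB}$ be a state whose halves are assigned to two different parties. If $1<p\le2$ and $p\ge1+\eps(\tau)$, then
\[
N_p(W\otimes W_p(\tau))\le N_p(W).
\]
\end{step}

\begin{proof}
Suppose first that $m=2$, with the parties holding $RA$ and $SB$, and write $K=K(1/p)$. Let $x\in\BB_{RA}$ and $y\in\BB_{SB}$ be positive semidefinite, and decompose them as in \eqref{eq:decomp}:
\[
x=x_0\otimes\tau_A^{1/p}+\tilde x,\qquad y=y_0\otimes\tau_B^{1/p}+\tilde y .
\]
Since $\tau$ and $\bar\tau$ have the same marginals,
\[
\tr_A[K\,\tau_A^{1/p}]=\tau_B^{-1/(2p)}\,\tr_A[\tau-\bar\tau]\,\tau_B^{-1/(2p)}=0,
\]
and likewise $\tr_B[K\,\tau_B^{1/p}]=0$. Together with \eqref{eq:split}, this gives
\[
\tr[(W\otimes W_p(\tau))(x\otimes y)]=\tr[W\,x_0\otimes y_0]+\tr[(W\otimes K)(\tilde x\otimes\tilde y)].
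\]
The operators $\tilde x$ and $\tilde y$ are Hermitian. By Step \ref{step:2} and \eqref{eq:cp},
\begin{equation}\label{eq:key}
\big|\tr[(W\otimes K)(\tilde x\otimes\tilde y)]\big|\le(p-1)\,N_p(W)\,\norm{\tilde x}_p\norm{\tilde y}_p ;
\end{equation}
if $\tau$ is a product, this holds because $K=0$. The Cauchy--Schwarz inequality in $\mathbb R^2$ and Lemma \ref{lem:RX} now give
\begin{align*}
\tr[(W\otimes W_p(\tau))(x\otimes y)]&\le N_p(W)\big(\norm{x_0}_p\norm{y_0}_p+(p-1)\norm{\tilde x}_p\norm{\tilde y}_p\big)\\
&\le N_p(W)\,\norm x_p\norm y_p .
\end{align*}

For $m>2$, number the parties so that $A$ and $B$ go to the first two. Fix $x_3,\dots,x_m\ge0$ of $p$-norm at most one, and let $W'=\tr_{3\cdots m}[W\,x_3\otimes\dots\otimes x_m]$. Then $W'\ge0$ and $N_p(W')\le N_p(W)$. By the bipartite case,
\begin{align*}
\tr[(W\otimes W_p(\tau))(x\otimes y\otimes x_3\otimes\dots\otimes x_m)]&=\tr[(W'\otimes W_p(\tau))(x\otimes y)]\\
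&\le N_p(W)\norm x_p\norm y_p .\qedhere
\end{align*}
\end{proof}

It remains to include the channels. The last step is the multipartite form of the monotonicity of hypercontractivity ribbons \cite{DB}.

\begin{step}\label{step:4}
Let $\tau$ be an $m$-partite state and $\sigma=(T_1\otimes\dots\otimes T_m)(\tau)$, where the $T_k$ are channels. Then $N_p(W_p(\sigma))\le N_p(W_p(\tau))$ for $1<p<\infty$.
\end{step}

\begin{proof}
Given $x_k\ge0$, set
\[
x_k'=\tau_k^{1/(2p)}\;T_k^*\big(\sigma_k^{-1/(2p)}x_k\,\sigma_k^{-1/(2p)}\big)\;\tau_k^{1/(2p)}\ge0 .
\]
Then $\tr[W_p(\sigma)\bigotimes_kx_k]=\tr[W_p(\tau)\bigotimes_kx_k']$, so it suffices to show that $\norm{x_k'}_p\le\norm{x_k}_p$. Since $\sigma_k=T_k(\tau_k)$, the Petz map
\[
P_k(X)=\tau_k^{1/2}\,T_k^*(\sigma_k^{-1/2}X\sigma_k^{-1/2})\,\tau_k^{1/2}
\]
is a channel with $P_k(\sigma_k)=\tau_k$. The required bound is \eqref{eq:DPI} for $T=P_k$, $\omega=\sigma_k$ and $X=\sigma_k^{1/(2p')}x_k\,\sigma_k^{1/(2p')}$.
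\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:bip} and \ref{thm:main}]
Let $\sigma$ be as in \eqref{eq:network}, let $\tau=\tau^1\otimes\dots\otimes\tau^n$, and let $\eps_*=\max_e\eps(\tau^e)$. Take $p\in(1,2]$ with $p\ge1+\eps_*$. No party holds both halves of a source, so the marginal of $\tau$ on each party is a product of one-sided marginals of sources. Consequently
\[
W_p(\tau)=W_p(\tau^1)\otimes\dots\otimes W_p(\tau^n).
\]
Start from one-dimensional local spaces and $W=1$, and apply Step \ref{step:3} once for each source. This gives $N_p(W_p(\tau))\le1$, and by Step \ref{step:4},
\begin{equation}\label{eq:hyper}
N_p(W_p(\sigma))\le1 .
\end{equation}
Step \ref{step:1} then gives $p\,\ent\rho\sigma\ge\sum_k\ent{\rho_k}{\sigma_k}$. Choosing $p=1+\eps_*$, or letting $p\to1$ if $\eps_*=0$, proves Theorem \ref{thm:main}. Theorem \ref{thm:bip} follows from the case of two parties and one source, together with Proposition \ref{prop:mu}.
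\end{proof}

We next prove the two optimality statements. Let $\alpha_*(\sigma_{AB})$ be the least $\alpha$ for which \eqref{eq:super} holds. Pairs of classical bits are enough; the first case below is the familiar binary symmetric source, cf.\ \cite{AG}.

\begin{prop}\label{prop:opt}
The following hold, with suprema over bipartite states of all finite dimensions.
\begin{enumerate}
\item For every $h_0\ge0$,
\[
\sup\{\alpha_*(\sigma):h(\sigma)=h_0\}=1+\min\{h_0,1\}.
\]
\item Fix $0<\mu_0<1$, and let $\eps_0$ solve \eqref{eq:eps} with parameters $\mu_0$ and $h_0\ge\mu_0$. As $h_0\to\infty$,
\[
2-\sup\{\alpha_*(\sigma):\mu(\sigma)=\mu_0,\ h(\sigma)=h_0\}\ \sim\ 1-\eps_0\ \sim\ \frac{2\log(1/\mu_0)}{\log h_0}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Theorem \ref{thm:bip} bounds the two suprema from above by $1+\min\{h_0,1\}$ and $1+\eps_0$.

Let $h_0\le1$, and consider the distributions on $\{-1,1\}^2$ given by
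\[
\sigma(a,b)=\tfrac14(1+h_0ab),\qquad\rho(a,b)=\sigma(a,b)\,(1+\theta(a+b)).
\]
Then $h(\sigma)=h_0$ and $\rho_A(a)=\frac12(1+\theta(1+h_0)a)$. As $\theta\to0$,
\[
\ent\rho\sigma=(1+h_0)\theta^2+O(\theta^3),\qquad\ent{\rho_A}{\sigma_A}=\ent{\rho_B}{\sigma_B}=\tfrac12(1+h_0)^2\theta^2+O(\theta^3).
\]
Hence $\alpha_*(\sigma)\ge1+h_0$.

Now let $0<\mu_0\le\min\{h_0,1\}$ and $t=\mu_0/(\mu_0+h_0)\le1/2$. With $\omega=\operatorname{diag}(t,1-t)$ and $Z=\operatorname{diag}(1,-1)$, define the state
\begin{equation}\label{eq:bits}
\sigma=\omega\otimes\omega+\mu_0\,t(1-t)\,Z\otimes Z .
\end{equation}
Both marginals equal $\omega$, and
\[
\mu(\sigma)=\mu_0\,t(1-t)\norm{\omega^{-1/2}Z}_2^2=\mu_0,\qquad h(\sigma)=\mu_0\,t(1-t)\norm{\omega^{-1}Z}_\infty^2=h_0 .
\]
The first diagonal entry of $\sigma$ is $t^2(1+h_0)$. Taking for $\rho$ the point mass at that entry, we find
\begin{equation}\label{eq:lower}
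\alpha_*(\sigma)\ge\frac{2\log(1+h_0/\mu_0)}{2\log(1+h_0/\mu_0)-\log(1+h_0)} .
\end{equation}
For $\mu_0=1$ and $h_0\ge1$ the right-hand side is $2$, which completes (1).

For fixed $\mu_0<1$ and $h_0\to\infty$, the right-hand side of \eqref{eq:lower} is $2-(2+o(1))\log(1/\mu_0)/\log h_0$. On the other hand, \eqref{eq:eps} can be written as
\[
1-\eps_0=(1+\eps_0)\,\frac{\log(\eps_0/\mu_0)}{\log(h_0/\mu_0)} .
\]
Since $\mu_0\le\eps_0\le1$, this shows first that $\eps_0\to1$, and then that $1-\eps_0\sim2\log(1/\mu_0)/\log h_0$. This proves (2).
\end{proof}

It was noted in \cite{CLP} that a bound on $h$ implies a multiplicative bound on the correlations of positive local observables. For a single pair, this weaker property is already sufficient.

\begin{prop}\label{prop:local}
Let $0<\lambda\le1$, and suppose that
\begin{equation}\label{eq:local}
|\tr[(\sigma_{AB}-\sigma_A\otimes\sigma_B)\,f\otimes g]|\le\lambda\,\tr[\sigma_Af]\,\tr[\sigma_Bg]\qquad\text{for all }f,g\ge0 .
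\end{equation}
Then \eqref{eq:super} holds with $\alpha=1+\lambda$.
\end{prop}

\begin{proof}
Take $p=1+\lambda$ and $\tau=\sigma_{AB}$. Split Hermitian operators $x\in\BB_A$ and $y\in\BB_B$ into positive and negative parts, and apply \eqref{eq:local} to the four pairs $f=\sigma_A^{-1/(2p)}x_\pm\sigma_A^{-1/(2p)}$, $g=\sigma_B^{-1/(2p)}y_\pm\sigma_B^{-1/(2p)}$. With H\"older's inequality, this gives
\[
|\tr[K(1/p)\,x\otimes y]|\le\lambda\,\tr[\sigma_A^{1/p'}|x|]\,\tr[\sigma_B^{1/p'}|y|]\le(p-1)\norm x_p\norm y_p .
\]
This is \eqref{eq:key} for one-dimensional $R,S$ and $W=1$. The proof of Step \ref{step:3} uses its hypothesis on $\eps$ only through \eqref{eq:key}, so $N_p(W_p(\sigma_{AB}))\le1$. Step \ref{step:1} concludes.
\end{proof}

\begin{remark}
Condition \eqref{eq:local} can hold with $\lambda$ much smaller than $h$. Let $\gamma_1,\dots,\gamma_\ell$, $\ell\ge2$, be anticommuting Hermitian unitaries on $\mathbb C^d$, and let $\sigma_{AB}=d^{-2}(\id+\ell^{-1}\sum_j\gamma_j\otimes\gamma_j^\top)$. Every $\gamma_j\otimes\gamma_j^\top$ fixes the standard maximally entangled vector, so $h=1$. Since $(\sum_jc_j\gamma_j)^2=\sum_jc_j^2\,\id$ for real $c_j$, every state $\omega$ has $\sum_j\tr[\omega\gamma_j]^2\le1$. By Cauchy--Schwarz, \eqref{eq:local} holds with $\lambda=1/\ell$.

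The two weaker notions of decay of correlations discussed in \cite{CLP} replace one or both expectations on the right of \eqref{eq:local} by operator norms. Neither implies a uniform constant below $2$. Indeed, the states \eqref{eq:bits} satisfy $|\tr[(\sigma-\bar\sigma)f\otimes g]|\le2\mu_0\tr[\sigma_Af]\norm g_\infty$ for $f\ge0$, while $\alpha_*\to2$ as $h_0\to\infty$ for any fixed $\mu_0>0$.
\end{remark}

\begin{remark}
In terms of the conditional relative entropy $D_A(\rho\|\sigma)=\ent{\rho_{AB}}{\sigma_{AB}}-\ent{\rho_B}{\sigma_B}$ of \cite{CLP2}, and the analogous $D_B$, Theorem \ref{thm:bip} is the quasi-factorization
\[
(1-\eps(\sigma_{AB}))\,\ent{\rho_{AB}}{\sigma_{AB}}\le D_A(\rho\|\sigma)+D_B(\rho\|\sigma).
\]
It replaces the factor $1-2h$ of that paper by one that is at least $1-h$, is positive for every state of full rank, and remains valid for all tensor powers.
\end{remark}

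\begin{remark}
Inequality \eqref{eq:hyper} also bounds measurement statistics. Let $0\le E_k\le\id$ and $x_k=\sigma_k^{1/(2p)}E_k\,\sigma_k^{1/(2p)}\le\sigma_k^{1/p}$. Operator monotonicity of $u\mapsto u^{p-1}$ gives $\tr[x_k^p]\le\tr[x_k\sigma_k^{1/p'}]=\tr[\sigma_kE_k]$. Every network state therefore satisfies
\[
\tr[\sigma\,E_1\otimes\dots\otimes E_m]\le\prod_{k=1}^m\tr[\sigma_kE_k]^{1/(1+\eps_*)} .
\]
With exponent $1/2$ this is the quantum Finner inequality of Renou et al.\ \cite{Renou} for equal weights. The exponent here is strictly larger whenever all sources have full rank.
\end{remark}

\section{Conclusion}

The best superadditivity constant that depends only on $h=\norm{H(\sigma_{AB})}_\infty$ is $1+\min\{h,1\}$, and classical bits attain it. Taking the maximal correlation into account gives a constant below $2$ for all states of full rank. Both constants remain valid for any number of independent bipartite sources, distributed among any number of parties and processed by local channels.

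Some questions are left open. We have not determined the best constant for every pair $(\mu,h)$, and we do not know whether Proposition \ref{prop:local} is stable under tensor powers. Our induction also relies on the independence of the sources, so it does not apply as it stands to general Gibbs states of interacting systems.

\end{document}
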